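# Exactness of the scaling bound for structured μ-values and eigenvalue backward errors of Rosenbrock systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prajapati and Sharma expressed the eigenvalue backward error of a Rosenbrock system matrix, measured by the largest spectral norm of the perturbed blocks, through a structured μ-value. They showed that the diagonal scaling bound for this μ-value is exact for at most three blocks. We determine all structures $\sum_iF_i\Delta_iG_i$, with any number of independent full complex blocks $\Delta_i$, for which the bound is exact for every complex matrix. This happens if and only if an explicit integer $\kappa$ is at most three, or one of the two matrices assembled from the $F_i$ and from the $G_i$ has rank one. For real data and complex perturbations, $\kappa\le5$ is sufficient. The criterion tells precisely when scaling gives the backward error of a Rosenbrock system. It holds in every degree for full and partial perturbation of the four blocks, and it fails for full perturbation of any finer partition.

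## 1. Introduction

The linear time-invariant system
$$\dot x=Ax+Bu,\qquad y=Cx+P(\tfrac{d}{dt})u,$$
with $A\in\mathbb C^{r,r}$, $B\in\mathbb C^{r,n}$, $C\in\mathbb C^{n,r}$ and $P(z)=\sum_{j=0}^dz^jA_j$, $A_j\in\mathbb C^{n,n}$, has the Rosenbrock system matrix [10]
$$S(z)=\begin{bmatrix}A-zI_r&B\\C&P(z)\end{bmatrix}.\tag{1.1}$$
Its eigenvalues are the invariant zeros of the system. The backward error of $\lambda\in\mathbb C$ is the size of the smallest change in the coefficients that makes $\lambda$ an eigenvalue.

Tisseur [12] studied backward errors of matrix polynomials. Lu, Prajapati, Sharma and Bora [7] treated (1.1) in the Frobenius norm. Prajapati and Sharma [9] used the largest spectral norm of the perturbed coefficients and reduced the problem to a μ-value with up to $d+4$ blocks. They bounded this μ-value by diagonal scaling. They proved equality for at most three blocks, and also when an optimal scaling exists and has a simple largest singular value.

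Their problems have the following form. A *structure* $\mathcal T$ consists of nonzero matrices $F_i\in\mathbb C^{p,p_i}$ and $G_i\in\mathbb C^{k_i,k}$, $i=1,\dots,m$. Put $F=[F_1\ \cdots\ F_m]$ and $G=[G_1^T\ \cdots\ G_m^T]^T$. For $M\in\mathbb C^{k,p}$ define
$$\mu_{\mathcal T}(M)=\Big(\inf\big\{\|\Delta\|:\ \Delta=\operatorname{diag}(\Delta_i),\ \Delta_i\in\mathbb C^{p_i,k_i},\ \det(I-\Delta GMF)=0\big\}\Big)^{-1},$$
$$\nu_{\mathcal T}(M)=\inf_{t_1,\dots,t_m>0}\big\|\operatorname{diag}(t_i^{1/2}I_{k_i})\,GMF\operatorname{diag}(t_i^{-1/2}I_{p_i})\big\|.\tag{1.2}$$
Here $\|\cdot\|$ is the spectral norm, and $\mu_{\mathcal T}(M)=0$ if no such $\Delta$ exists. Scaling does not change the determinant condition, so $\mu_{\mathcal T}\le\nu_{\mathcal T}$. The bound $\nu_{\mathcal T}$ is computable by convex optimization.

Equality for $m\le3$ goes back to Doyle [4], and Morton and Doyle gave a counterexample with four blocks (see [8, §9]). Troeng [13] proved equality for real matrices and $m\le5$. The work closest to ours is that of Chen, Fan and Nett [3], who proved equality for a $2\times2$ array of separately bounded blocks. Thus the number of blocks does not decide exactness. The reason is that $GMF$ may range over a proper subspace that avoids all counterexamples.

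The aim of this paper is to give a necessary and sufficient condition. Let
$$K_i=F_iF_i^*,\qquad L_i=G_i^*G_i.$$
For $I\subseteq\{1,\dots,m\}$, let $\mathcal K_I$ and $\mathcal L_I$ be the real spans of $\{K_i\}_{i\in I}$ and $\{L_i\}_{i\in I}$. Define
$$\kappa=\kappa(\mathcal T)=\min_{\Pi}\sum_{I\in\Pi}\big(\dim\mathcal K_I+\dim\mathcal L_I-1\big),\tag{1.3}$$
where $\Pi$ runs over the partitions of $\{1,\dots,m\}$ into nonempty sets. Singletons give $\kappa\le m$. Our main result, Theorem 3.2, is
$$\mu_{\mathcal T}(M)=\nu_{\mathcal T}(M)\ \text{ for all }M\in\mathbb C^{k,p}\iff\kappa\le3\ \text{ or }\ \min\{\operatorname{rank}F,\operatorname{rank}G\}=1.$$

Sufficiency contains the three-block theorems of [4, 9] and the four-block theorem of [3], and it allows arbitrarily many overlapping blocks. Necessity is the harder part. It gives a counterexample for each remaining structure, with its given sizes and weights. To our knowledge, no such classification was known. The expression (1.3) is a Dilworth truncation [6]. It also occurs as the dimension of a Hadamard product of two linear spaces [2].

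Section 2 gives the consequences for Rosenbrock systems. Section 3 states the results on μ-values, which are proved in the appendices. Section 4 contains two examples.

## 2. Eigenvalue backward error of the Rosenbrock system matrix

Fix $\lambda\in\mathbb C$. A *perturbation model* has the form $\Delta S(z)=\sum_iF_i(z)\Delta_iG_i(z)$, with given matrix polynomials $F_i(z),G_i(z)$ and free complex matrices $\Delta_i$. Its structure $\mathcal T$ at $\lambda$ is given by $F_i=F_i(\lambda)$ and $G_i=G_i(\lambda)$. Terms with $F_i=0$ or $G_i=0$ affect neither $\mu_{\mathcal T}$ nor $\nu_{\mathcal T}$. We discard them and assume that at least one term remains.

**Definition 2.1.** The eigenvalue backward error of $\lambda$ in this model is
$$\eta(\lambda)=\inf\big\{\max_i\|\Delta_i\|:\ \det(S(\lambda)-\Delta S(\lambda))=0\big\}.$$

We assume that $S(\lambda)$ is invertible, since otherwise $\eta(\lambda)=0$. As in [9], the identity $\det(S(\lambda)-F\Delta G)=\det S(\lambda)\det(I-\Delta GS(\lambda)^{-1}F)$ gives
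$$\eta(\lambda)=\frac1{\mu_{\mathcal T}(S(\lambda)^{-1})}\ \ge\ \frac1{\nu_{\mathcal T}(S(\lambda)^{-1})},\tag{2.1}$$
where $1/0=\infty$.

**Theorem 2.2.** Fix $r,n,d,\lambda$ and a perturbation model. Equality holds in (2.1) for every complex system matrix (1.1) with $S(\lambda)$ invertible if and only if $\kappa\le3$ or $\min\{\operatorname{rank}F,\operatorname{rank}G\}=1$.

*Proof.* As $A,B,C,A_0$ vary, $S(\lambda)^{-1}$ runs over all invertible matrices. Apply Theorem 3.2. ∎

### 2.1. Backward error with full or partial perturbation

Call a model *compatible* if every $K_i$ and every $L_i$ has the form $\operatorname{diag}(aI_r,bI_n)$. All models of [9] are compatible. So is any weighted sum of independent perturbations of single blocks, block rows, block columns and the whole matrix. Put $D_\alpha=\operatorname{diag}(I_r,\alpha I_n)$ and
$$\omega(\alpha,\beta)=\max_{\|\Delta_i\|\le1}\|D_\alpha\,\Delta S(\lambda)\,D_\beta\|.$$

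**Theorem 2.3.** For a compatible model and invertible $S(\lambda)$,
$$\eta(\lambda)=\frac1{\nu_{\mathcal T}(S(\lambda)^{-1})}=\sup_{\alpha,\beta>0}\frac{\sigma_{\min}(D_\alpha S(\lambda)D_\beta)}{\omega(\alpha,\beta)}.\tag{2.2}$$
In particular, if $A,B,C,A_0,\dots,A_d$ are perturbed independently, then
$$\eta(\lambda)=\sup_{\alpha,\beta>0}\ \frac{\sigma_{\min}\begin{bmatrix}A-\lambda I_r&\beta B\\ \alpha C&\alpha\beta P(\lambda)\end{bmatrix}}{\sigma_{\max}\begin{bmatrix}1&\beta\\ \alpha&\alpha\beta\sum_{j=0}^d|\lambda|^j\end{bmatrix}}.\tag{2.3}$$
If only some of $A,B,C,P(z)$ are perturbed, (2.3) holds with zeros in the denominator matrix at the positions of the unperturbed blocks.

*Proof.* The partition with one part gives $\kappa\le2+2-1=3$. This proves the first equality in (2.2).

If $S(\lambda)-\Delta S(\lambda)$ is singular, then $\sigma_{\min}(D_\alpha S(\lambda)D_\beta)\le\omega(\alpha,\beta)\max_i\|\Delta_i\|$. Hence the supremum is at most $\eta(\lambda)$.

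Conversely, take $t_i>0$ and $\varepsilon>0$, and put $K=\varepsilon I+\sum t_i^{-1}K_i$ and $L=\varepsilon I+\sum t_iL_i$. The matrices $K^{-1/2}F\operatorname{diag}(t_i^{-1/2}I)$ and $\operatorname{diag}(t_i^{1/2}I)GL^{-1/2}$ are contractions. Therefore $\|K^{-1/2}\Delta S(\lambda)L^{-1/2}\|\le\max_i\|\Delta_i\|$. By compatibility, $K^{-1/2}$ and $L^{-1/2}$ are multiples of some $D_\alpha$ and $D_\beta$. The corresponding quotient in (2.2) is thus at least $\|L^{1/2}S(\lambda)^{-1}K^{1/2}\|^{-1}$. As $\varepsilon\to0$, this tends to the reciprocal of the norm in (1.2). Taking the supremum over $t$ proves (2.2).

Finally, the norm of a block matrix is at most the norm of the matrix of its block norms. So $\omega(\alpha,\beta)$ is at most the denominator in (2.3). It attains this value when each $\Delta_i$ has a single nonzero entry, in position $(1,1)$, of modulus one and suitable phase. ∎

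The two-sided scaling in (2.3) is due to Kouvaritakis and Latchman [5]. Exactness in the special case (2.3) can also be deduced from [3], after merging the perturbations of $A_0,\dots,A_d$ into one block.

### 2.2. Backward error with finer partitions

Split the rows of $S(\lambda)$ into $a$ groups and its columns into $b$ groups. Perturb all $ab$ blocks independently, with arbitrary positive weights. By Corollary 3.3, $\kappa=a+b-1$. Hence (2.1) is an equality for all complex systems exactly when $a+b\le4$. Every proper refinement of the partition in (1.1) therefore loses exactness, whatever the weights and block sizes. If $S(\lambda)$ is real, Theorem 3.1 gives equality for $a+b\le6$, still with complex perturbations.

## 3. Structured μ-values of rectangular matrices

**Theorem 3.1.** Let $\mathcal T$ be a structure and $M\in\mathbb C^{k,p}$. Then $\mu_{\mathcal T}(M)=\nu_{\mathcal T}(M)$ in each of the following cases:

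1. $\kappa\le3$;
2. $\min\{\operatorname{rank}F,\operatorname{rank}G\}=1$;
3. $F,G,M$ are real and $\kappa\le5$.

If $F,G,M$ are real, $\kappa\le2$ and $\nu_{\mathcal T}(M)>0$, then a smallest perturbation can be chosen real.

*Proof.* See Appendix A. ∎

**Theorem 3.2.** For every structure $\mathcal T$, the following are equivalent:

1. $\mu_{\mathcal T}(M)=\nu_{\mathcal T}(M)$ for all $M\in\mathbb C^{k,p}$;
2. $\mu_{\mathcal T}(M)=\nu_{\mathcal T}(M)$ for all $M\in\mathbb C^{k,p}$ of full rank;
3. $\kappa\le3$ or $\min\{\operatorname{rank}F,\operatorname{rank}G\}=1$.

*Proof.* See Appendix B. ∎

The criterion is simplest for a *block pattern*. Here a $p\times k$ matrix is partitioned into blocks, and each term $F_i\Delta_iG_i$ places a fixed nonzero multiple of $\Delta_i$ in one block. Form the bipartite multigraph whose vertices are the block rows and block columns that occur, with one edge for each term.

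**Corollary 3.3.** Suppose this graph has $v$ vertices and $c$ connected components. Then $\kappa=v-c$. Hence $\mu_{\mathcal T}=\nu_{\mathcal T}$ on $\mathbb C^{k,p}$ if and only if $v-c\le3$ or all perturbed entries lie in a single scalar row or a single scalar column.

*Proof.* The $K_i$ and $L_i$ are positive multiples of the coordinate projectors of the block rows and block columns. Thus $\dim\mathcal K_I+\dim\mathcal L_I$ is the number of vertices met by the edges in $I$. A spanning forest has $v-c$ edges, of which at most $\dim\mathcal K_I+\dim\mathcal L_I-1$ lie in $I$. Hence $\kappa\ge v-c$. The partition into components gives equality. Finally, $\operatorname{rank}F$ and $\operatorname{rank}G$ count the perturbed scalar rows and columns. ∎

A block diagonal pattern has $\kappa=m$. The counterexamples in [13] therefore show that the numbers five and two in Theorem 3.1 cannot be increased.

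## 4. Examples

Both examples are evaluated exactly.

**Example 4.1.** Let $r=n=d=1$, $\lambda=3/2$ and
$$S(z)=\begin{bmatrix}5/2-z&1\\1&z-5/2\end{bmatrix}.$$
Full perturbation involves five blocks. At $\alpha=\beta=1$, the numerator of (2.3) is the double singular value $\sqrt2$, and the denominator is $3$. Thus $\eta(\lambda)\ge\sqrt2/3$.

For $x=(2,-3+\mathrm i\sqrt7)^T$, the entries of $S(\lambda)x$ have moduli $2\sqrt2$ and $4\sqrt2$. Under perturbations of size at most $\varepsilon$, the entries of $\Delta S(\lambda)x$ independently fill the discs of radii $6\varepsilon$ and $12\varepsilon$. Hence $\eta(\lambda)=\sqrt2/3$.

**Example 4.2.** Let $r=2$ and $n=1$, and perturb the six entries of $[A\ B]$ independently, so that $\kappa=4$. Take $S(\lambda)^{-1}=[e^{2\pi\mathrm ijl/3}]_{j,l=0}^2$, and let $M_0$ consist of its first two columns. Then
$$\mu_{\mathcal T}=\max_{\|v\|_\infty\le1}\|M_0v\|_1=\max_\theta\sum_{j=0}^22|\cos(\theta+\pi j/3)|=4.$$
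For scalings $t_{ab}$ with $a\le2$ and $b\le3$, put $K=\operatorname{diag}_a(\sum_bt_{ab}^{-1})$ and $L=\operatorname{diag}_b(\sum_at_{ab})$. The arithmetic–harmonic mean inequality gives
$$\|L^{1/2}M_0K^{1/2}\|^2\ge\frac{\|L^{1/2}M_0\|_F^2}{\operatorname{tr}K^{-1}}=\frac{2\sum t_{ab}}{\operatorname{tr}K^{-1}}\ge18,$$
with equality throughout at $t_{ab}=1$. So $\eta(\lambda)=1/4$, while the bound in (2.1) is $1/\sqrt{18}$.

## 5. Conclusion

For independent full complex blocks, and apart from the rank-one case, the scaling bound is exact for all complex matrices precisely when $\kappa\le3$. This decides, for each such perturbation model, whether scaling gives the eigenvalue backward error of all Rosenbrock systems. For real data we have proved sufficient conditions only. Repeated blocks are not covered.

## References

1. A. I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom.* 13 (1995), 189–202.
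2. D. I. Bernstein, Generic symmetry-forced infinitesimal rigidity: translations and rotations, *SIAM J. Appl. Algebra Geom.* 6 (2022).
3. J. Chen, M. K. H. Fan and C. N. Nett, Structured singular values with nondiagonal structures, Part II: Computation, *IEEE Trans. Automat. Control* 41 (1996), 1511–1516.
4. J. Doyle, Analysis of feedback systems with structured uncertainties, *IEE Proc. D* 129 (1982), 242–250.
5. B. Kouvaritakis and H. Latchman, Necessary and sufficient stability criterion for systems with structured uncertainties: the major principal direction alignment principle, *Int. J. Control* 42 (1985), 575–598.
6. L. Lovász, Flats in matroids and geometric graphs, in *Combinatorial Surveys*, Academic Press, 1977, 45–86.
7. D. Lu, A. Prajapati, P. Sharma and S. Bora, Eigenvalue backward errors of Rosenbrock systems and optimization of sums of Rayleigh quotients, *SIAM J. Matrix Anal. Appl.* 46 (2025), 1301–1327.
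8. A. Packard and J. Doyle, The complex structured singular value, *Automatica* 29 (1993), 71–109.
9. A. Prajapati and P. Sharma, Structured eigenvalue backward errors of Rosenbrock systems and related μ-value problems, arXiv:2405.11974.
10. H. H. Rosenbrock, *State-Space and Multivariable Theory*, Nelson, 1970.
11. S. Tanigawa, Generic rigidity matroids with Dilworth truncations, arXiv:1010.5699.
12. F. Tisseur, Backward error and condition of polynomial eigenvalue problems, *Linear Algebra Appl.* 309 (2000), 339–361.
13. O. Troeng, Five-full-block structured singular values of real matrices equal their upper bounds, arXiv:2007.05222.

## Appendix A. Proof of Theorem 3.1

For Hermitian matrices write $\langle H,Z\rangle=\operatorname{tr}(HZ)$. For $t\in(0,\infty)^m$, let $N_t$ be the scaled matrix in (1.2), and put
$$K(t)=\sum_it_i^{-1}K_i,\qquad L(t)=\sum_it_iL_i.$$
Given $U\in\mathbb C^{k,q}$ and $V\in\mathbb C^{p,q}$, define block columns $\hat U,\hat V$ and Hermitian matrices $H_i$ by
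$$\hat U_i=t_i^{1/2}G_iU,\qquad\hat V_i=t_i^{-1/2}F_i^*V,\qquad H_i=\hat U_i^*\hat U_i-\hat V_i^*\hat V_i=t_iU^*L_iU-t_i^{-1}V^*K_iV.\tag{A.1}$$
We use Doyle's optimality condition [4] and the rank reduction of [1, 13]. The new step is the dimension bound in Step 3. We may assume $\nu:=\nu_{\mathcal T}(M)>0$.

*Step 1: attainment of the infimum.* Draw an arc $i\to j$ when $G_iMF_j\ne0$. Ordering the strongly connected components makes $GMF$ block triangular. Scalings that are constant on components make the off-diagonal part arbitrarily small and leave the diagonal parts unchanged. Hence the scaling bound of some component is at least $\nu$.

A perturbation of that component extends by zeros to the whole structure, and passing to a substructure does not increase $\kappa$. We may therefore assume that the digraph is strongly connected. A bound on $\|N_t\|$ then bounds all ratios $t_i/t_j$, so the infimum in (1.2) is attained at some $t$.

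*Step 2: optimality.* Let the columns of $\hat U,\hat V$ be orthonormal bases of the left and right singular subspaces of $N_t$ for $\nu$, with $N_t\hat V=\nu\hat U$. They lie in the ranges of $N_t$ and $N_t^*$, so they have the form (A.1). Also $\sum_iH_i=0$.

The right derivative of $\|N_t\|$ along $t_i\mapsto t_ie^{2\varepsilon s_i}$ is $\nu\lambda_{\max}(\sum_is_iH_i)$; see [9, Appendix B]. It is nonnegative for every $s\in\mathbb R^m$, so the span of the $H_i$ contains no definite matrix. By separation, some nonzero $Z\succeq0$ is orthogonal to all $H_i$.

Choose such a $Z$ of least rank $q$, and write $Z=TT^*$, where $T$ has $q$ columns. Replace $U,V$ by $UT,VT$. The $H_i$ are now $q\times q$, the matrix $\hat V$ has full column rank, and
$$N_t\hat V=\nu\hat U,\qquad\operatorname{tr}H_i=0,\qquad\sum_iH_i=0.$$
The $H_i$ span all traceless Hermitian matrices. Otherwise some traceless $Z'\ne0$ would be orthogonal to them. For a suitable $s$, the matrix $I+sZ'$ would be nonzero, positive semidefinite and singular, contradicting the minimality of $q$.

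For real data the same argument runs over $\mathbb R$, and the $H_i$ span the traceless real symmetric matrices.

*Step 3: the $H_i$ span a space of dimension at most $\kappa-1$.* Put $X=UU^*$, $Y=VV^*$ and $I_0=\{i:\hat U_i\ne0\}$. Since $\operatorname{tr}H_i=0$, we have $H_i=0$ for $i\notin I_0$, and
$$t_i\langle L_i,X\rangle=t_i^{-1}\langle K_i,Y\rangle>0\qquad(i\in I_0).$$
For nonempty $I\subseteq I_0$, the functional $(K,L)\mapsto\langle L,X\rangle-\langle K,Y\rangle$ is nonzero on $\mathcal K_I\oplus\mathcal L_I$. It vanishes on the pairs $(t_i^{-1}K_i,t_iL_i)$, $i\in I$. These pairs therefore span a space of dimension at most $\dim\mathcal K_I+\dim\mathcal L_I-1$.

Restricting an optimal partition in (1.3) to $I_0$ shows that all the pairs with $i\in I_0$ span a space of dimension at most $\kappa$. The linear map $(K,L)\mapsto U^*LU-V^*KV$ sends them to the $H_i$ and annihilates their sum, which is nonzero. This proves the claim.

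*Step 4: the perturbation.* Steps 2 and 3 give $q^2\le\kappa$ over $\mathbb C$, and $q(q+1)/2\le\kappa$ over $\mathbb R$. Thus $q=1$ in case 1 and $q\le2$ in case 3. In case 2, $N_t$ has rank one, so $q=1$.

Take $z=1$ if $q=1$. Take $z=(1,\mathrm i)^T$ if $q=2$, in which case the $H_i$ are real. Then $z^*H_iz=\operatorname{tr}H_i=0$, so $\|\hat U_iz\|=\|\hat V_iz\|$. Choose $\Delta_i$ with $\|\Delta_i\|\le1/\nu$ and $\nu\Delta_i\hat U_iz=\hat V_iz$. Then $\Delta N_t\hat Vz=\hat Vz\ne0$, and hence $\mu_{\mathcal T}(M)\ge\nu$.

For real data with $\kappa\le2$ we have $q=1$, and every choice above can be made real. ∎

## Appendix B. Proof of Theorem 3.2

Theorem 3.1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is trivial. We assume from now on that $\kappa\ge4$, $\operatorname{rank}F\ge2$ and $\operatorname{rank}G\ge2$, and we show that statement 2 fails.

Call $(U,V,t)$, with $U\in\mathbb C^{k,2}$ and $V\in\mathbb C^{p,2}$, a *witness* if:

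- $U^*L(t)U=V^*K(t)V\succ0$;
- the orthogonal complement of the matrices $H_i$ in (A.1), within the $2\times2$ Hermitian matrices, is spanned by a positive definite matrix $Z$.

The first lemma is the mechanism of the Morton–Doyle example, as presented in [13]. The rest of the proof shows that a witness always exists.

**Lemma B.1.** If a witness exists, then $\mu_{\mathcal T}(M)<\nu_{\mathcal T}(M)$ for some $M$ of full rank.

*Proof.* After multiplying $U$ and $V$ on the right by the same invertible matrix, we may assume that $\hat U$ and $\hat V$ are isometries. Let the columns of $U_\perp$ and $V_\perp$ be bases of $\ker U^*L(t)$ and $\ker V^*K(t)$. Put $M=UV^*+U_\perp EV_\perp^*$, where $E$ is a small matrix of full rank. Then $M$ has full rank, and
$$N_t=\hat U\hat V^*+N',\qquad\hat U^*N'=0,\quad N'\hat V=0,\quad\|N'\|<1.$$
So $\|N_t\|=1$. Moreover, $N_t$ maps $\hat VZ^{1/2}$ to $\hat UZ^{1/2}$, and corresponding blocks of these two matrices have equal Frobenius norms. This property persists under every further scaling. Hence $\nu_{\mathcal T}(M)=1$.

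If $\mu_{\mathcal T}(M)=1$, then $w=\Delta N_tw$ for some $w\ne0$ and some block diagonal contraction $\Delta$. Thus $\|N_tw\|=\|w\|$, so $w=\hat Vz$ for some $z\ne0$. Then $\|\hat V_iz\|\le\|\hat U_iz\|$ for all $i$, and summing squares forces equality for each $i$. So $zz^*$ is orthogonal to all $H_i$, a contradiction. ∎

**Lemma B.2.** Let $L_1,\dots,L_s$, with $s\le4$, be linearly independent positive semidefinite $k\times k$ matrices. Then the matrices $U^*L_iU$ are linearly independent for all $U$ in an open dense subset of $\mathbb C^{k,2}$.

*Proof.* The case $s=1$ is clear. For $s\ge2$, the sum $L_0=\sum_iL_i$ has rank at least two. On the real span of the $L_i$, consider the maps $\Phi_U(H)=U^*HU$ and $\Psi_U(H)=HU$. For $U$ in an open dense set, $U^*L_0U\succ0$ and both maps attain their largest rank. Fix such a $U$.

At a point of largest rank, the derivative of a family of linear maps sends the kernel into the image, since otherwise the rank would increase nearby. Suppose that $\Phi_U(H)=0$ with $H\ne0$. Then $\operatorname{im}\Phi_U$ has dimension at most three and contains $W^*HU+U^*HW$ for all $W\in\mathbb C^{k,2}$.

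If $HU\ne0$, choose $w$ with $a^*:=w^*HU\ne0$, and take $W=wc^*$. The image then contains $\{ca^*+ac^*:c\in\mathbb C^2\}$. This space has dimension three and does not contain the positive definite matrix $U^*L_0U$, a contradiction.

If $HU=0$, then $\operatorname{im}\Psi_U$ has dimension at most three and contains all $HW$. These form a real space of dimension at least four, again a contradiction. ∎

Apply Lemma B.2 to all independent subfamilies of at most four of the $L_i$, and likewise of the $K_i$. We obtain compressions $U_0^*L_iU_0$ and $V_0^*K_iV_0$ of size two, with positive definite sums, such that each dimension in (1.3) is either preserved or remains at least four. The compressed structure still has $\kappa\ge4$. A witness $(U,V,t)$ for it gives the witness $(U_0U,V_0V,t)$ for $\mathcal T$.

*We may therefore assume that $p=k=2$ and $K(t),L(t)\succ0$.* The existence of a witness is unaffected by an invertible congruence of either family, by replacing $(K_i,L_i)$ with $(t_i^{-1}K_i,t_iL_i)$, and by exchanging the two families.

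**Coordinates.** For $x\in\mathbb R^3$, with Euclidean norm $|x|$, put
$$[x]=\begin{bmatrix}1+x_3&x_1-\mathrm ix_2\\x_1+\mathrm ix_2&1-x_3\end{bmatrix}.$$
Then $\det[x]=1-|x|^2$, and $[x]\succ0$ exactly when $|x|<1$. For each $R\in SO(3)$ there is a unitary $W$ with $W[x]W^*=[Rx]$ for all $x$. Define
$$\hat L_i=t_iL(t)^{-1/2}L_iL(t)^{-1/2},\qquad\hat K_i=t_i^{-1}K(t)^{-1/2}K_iK(t)^{-1/2},$$
$$\mathcal A_t=\{(x,y)\in\mathbb R^6:\ \langle\hat L_i,[x]\rangle=\langle\hat K_i,[y]\rangle\text{ for all }i\}.$$
When this affine space is nonempty, let $\mathcal F_t$ be its direction space.

Let $\mathcal P$ be the open convex set of pairs $(X,Y)$ of positive definite $2\times2$ matrices. To such a pair associate $t$, $\phi$, $x$ and $y$ by
$$t_i=\sqrt{\frac{\langle K_i,Y\rangle}{\langle L_i,X\rangle}},\qquad\phi=\sum_i\sqrt{\langle K_i,Y\rangle\langle L_i,X\rangle},\tag{B.1}$$
$$L(t)^{1/2}XL(t)^{1/2}=\tfrac\phi2[x],\qquad K(t)^{1/2}YK(t)^{1/2}=\tfrac\phi2[y].$$
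Both left sides have trace $\phi$, so $x$ and $y$ are well defined. All these quantities are real analytic on $\mathcal P$. We have $|x|,|y|<1$ and $(x,y)\in\mathcal A_t$. Finally, let
$$\rho(X,Y)=\dim\operatorname{span}\{(t_i^{-1}K_i,t_iL_i)\}_i,\qquad\mathcal Z=\{(X,Y)\in\mathcal P:\ 0\in\mathcal A_t\}.$$

**Lemma B.3.**

1. We have $\dim\mathcal F_t=7-\rho(X,Y)$, and $\rho=\kappa$ on an open dense subset of $\mathcal P$.
2. Suppose $Y$ is fixed and $X\to uu^*$, where $u^*L_iu>0$ for all $i$. Then $|x|\to1$, and $|y|$ has a limit less than one. The same holds with the two sides exchanged.
3. Near each point where $\rho\ge4$, the closed set $\mathcal Z$ lies in a submanifold of codimension two.

*Proof.* (1) The Hermitian solutions of $\langle\hat L_i,X'\rangle=\langle\hat K_i,Y'\rangle$, $i=1,\dots,m$, form a space of dimension $8-\rho$. Summing the equations gives $\operatorname{tr}X'=\operatorname{tr}Y'$. The set $\mathcal A_t$ is the nonempty slice where this trace equals two.

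For the second assertion we use Lovász's theorem [6] (see also [11, Theorem 2.2]). It states that, for nonzero subspaces $E_1,\dots,E_m$ of a finite-dimensional real vector space and almost every linear hyperplane $\mathcal H$,
$$\dim\sum_i(E_i\cap\mathcal H)=\min_\Pi\sum_{I\in\Pi}\Big(\dim\sum_{i\in I}E_i-1\Big).$$
Take $E_i=\operatorname{span}\{(K_i,0),(0,L_i)\}$ and $\mathcal H=\{(K,L):\langle K,Y\rangle=\langle L,X\rangle\}$. As $(X,Y)$ runs over $\mathcal P$, these hyperplanes form an open set, and $E_i\cap\mathcal H$ is spanned by $(t_i^{-1}K_i,t_iL_i)$. So $\rho=\kappa$ almost everywhere. By lower semicontinuity of rank, $\rho\le\kappa$ everywhere and the set where equality holds is open.

(2) The quantities in (B.1) have positive limits. Hence $[x]$ tends to a singular matrix and $[y]$ to a positive definite one.

(3) The condition $0\in\mathcal A_t$ says that $\operatorname{tr}\hat L_i=\operatorname{tr}\hat K_i$ for all $i$. Equivalently, $\log t$ is a critical point of $\log\det L(t)+\log\det K(t)$. Now
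$$\det L(t)=\sum_{i,j}\gamma_{ij}t_it_j,\qquad\gamma_{ij}=\tfrac12\operatorname{tr}(L_i\operatorname{adj}L_j)\ge0,$$
and similarly for $K(t)$. Both logarithms are therefore convex in $\log t$.

If two critical points differ by $s$, both logarithms are affine on the segment between them. This forces $s_i+s_j$ to take one common value on all pairs with $\gamma_{ij}>0$. We have $\gamma_{ij}=0$ only if $L_i$ and $L_j$ are proportional and of rank one. Since $L(t)\succ0$, the pairs with $\gamma_{ij}>0$ form a connected graph. Thus $s$ is determined linearly by $s_1$ and the common value.

The critical points consequently lie in an affine space of dimension at most two. By (B.1), the map $(X,Y)\mapsto\log t$ has rank $\rho$. Where $\rho\ge4$, its rank modulo the directions of that affine space is at least two. This proves the claim. ∎

On $\mathbb R^3\oplus\mathbb R^3$ consider the quadratic form $Q(a,b)=|a|^2-|b|^2$.

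**Lemma B.4.** Suppose no witness exists. Let $t$ be any positive vector, and let $(x,y)\in\mathcal A_t$ with $|x|=|y|<1$.

1. For every $R\in SO(3)$ with $Rx=y$, there is $a\ne0$ with $(a,Ra)\in\mathcal F_t$.
2. If $0\notin\mathcal A_t$, then $\mathcal F'=\{(a,b)\in\mathcal F_t:a\cdot x=b\cdot y\}$ has dimension at least two. If its dimension is two, then $Q$ vanishes on $\mathcal F'\oplus\mathbb R(x,y)$.

*Proof.* (1) Let $W$ induce $R$, and take $U=L(t)^{-1/2}$ and $V=K(t)^{-1/2}W$. Then $H_i=\hat L_i-W^*\hat K_iW$ is orthogonal to $[x]\succ0$. Since this is not a witness, the orthogonal complement of the $H_i$ also contains a nonzero traceless matrix $[a]-I$. This means that $(a,Ra)\in\mathcal F_t$.

(2) Here $(x,y)\notin\mathcal F_t$. So $x\ne0$, and the vector $a$ in (1) is not parallel to $x$. There are infinitely many rotations with $Rx=y$. Each is determined by its values at $x$ and $a$, so distinct rotations give nonproportional vectors $(a,Ra)$. These vectors lie in $\mathcal F'$, and $Q$ vanishes on them.

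Hence $\dim\mathcal F'\ge2$, and $Q$ vanishes on $\mathcal F'$ if the dimension is two. Finally, $Q(x,y)=0$ and $(x,y)$ is $Q$-orthogonal to $\mathcal F'$. ∎

*Proof of Theorem 3.2.* Suppose that no witness exists. We derive a contradiction in each of three exhaustive cases.

**Case 1: one of the two families spans a space of dimension at most three.**

By symmetry, let it be the $K_i$. Some nonzero Hermitian matrix is orthogonal to all $K_i$. It is indefinite because $\sum_iK_i\succ0$, so it is congruent to $[e_2]-I$, where $e_2=(0,1,0)$. After a congruence we may therefore assume that all $K_i$ are real. Then $(0,e_2)\in\mathcal F_t$ throughout $\mathcal P$.

By Lemma B.3, the set $\Omega=\{\rho=\kappa\}\setminus\mathcal Z$ is open and dense in $\mathcal P$, and its subset where $|x|>|y|$ is open and nonempty. At a point of this subset, choose $y'\in y+\mathbb Re_2$ with $|y'|=|x|$. Then $(x,y')\in\mathcal A_t$ and $y'_2\ne0$.

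Apply Lemma B.4 to $(x,y')$. Since $(0,e_2)\notin\mathcal F'$,
$$2\le\dim\mathcal F'<\dim\mathcal F_t=7-\kappa\le3.$$
So $\kappa=4$, and $Q$ vanishes on a hyperplane of the four-dimensional space $\mathcal G_t=\operatorname{span}\mathcal A_t$. Therefore
$$\operatorname{rank}(Q|_{\mathcal G_t})\le2.\tag{B.2}$$

We next extend (B.2) to all of $\Omega$. Write the equations of $\mathcal A_t$ as $\Lambda(1,x,y)^T=0$, where $\Lambda\in\mathbb R^{m,7}$ is analytic on $\mathcal P$. On $\Omega$, the matrix $\Lambda$ has rank three, and dropping the first coordinate maps $\ker\Lambda$ isomorphically onto $\mathcal G_t$. With $J=\operatorname{diag}(0,I_3,-I_3)$, we therefore have on $\Omega$
$$\operatorname{rank}\begin{bmatrix}J&\Lambda^T\\\Lambda&0\end{bmatrix}=2\operatorname{rank}\Lambda+\operatorname{rank}(J|_{\ker\Lambda})=6+\operatorname{rank}(Q|_{\mathcal G_t}).$$
The minors of order nine are analytic and vanish on a nonempty open set, so they vanish on $\mathcal P$. This proves (B.2) on $\Omega$.

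At a point of $\Omega$, the radical of $Q|_{\mathcal G_t}$ thus has dimension at least two. It follows that $\mathcal G_t$ contains no plane on which $Q$ is negative definite. Indeed, such a plane and the radical would span a space of dimension at least four on which $Q\le0$, and this space would meet $\mathbb R^3\oplus0$ nontrivially.

The vectors $(0,e_2)$ and $(x,y-y_2e_2)$ lie in $\mathcal G_t$ and are $Q$-orthogonal, and $Q(0,e_2)<0$. Hence
$$|x|^2\ge y_1^2+y_3^2$$
on $\Omega$, and by continuity on $\mathcal P$. For real $Y$ we have $y_2=0$, so $|x|\ge|y|$. Now fix $X$ and let real $Y$ tend to $vv^T$, where $v\in\mathbb R^2$ satisfies $v^TK_iv>0$ for all $i$. This contradicts Lemma B.3(2).

In the remaining cases both families span all $2\times2$ Hermitian matrices. Then $\rho\ge4$ on all of $\mathcal P$, and a point of $\mathcal A_t$ is determined by its first component.

**Case 2: there are unit vectors $u,v$ such that, for each $i$, $L_iu=0$ or $K_iv=0$.**

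Let $I=\{i:K_iv=0\}$. The $L_i$ with $i\notin I$ are proportional, so $\dim\mathcal L_I\ge3$. The $K_i$ with $i\in I$ are proportional too. Hence the space
$$\Big\{\sum_{i\in I}\alpha_i\hat L_i:\ \alpha_i\in\mathbb R,\ \sum_{i\in I}\alpha_i\hat K_i=0\Big\}$$
has dimension at least two. It is orthogonal to $[x']$ for every $(x',y')\in\mathcal A_t$. All these $x'$ therefore lie on one affine line, and $\dim\mathcal F_t\le1$ throughout $\mathcal P$.

A closed set that lies locally in submanifolds of codimension two does not disconnect $\mathcal P$. So $\mathcal P\setminus\mathcal Z$ is connected and dense, by Lemma B.3(3). By Lemma B.3(2), the function $|x|-|y|$ takes both signs on this set, so it vanishes at some point of it. There Lemma B.4(2) gives $\dim\mathcal F_t\ge2$, a contradiction.

**Case 3: no such $u,v$ exist.**

*Reduction to $K_i=L_i$.* By compactness, there is $c>0$ with $\sum_i(u^*L_iu)^{1/2}(v^*K_iv)^{1/2}\ge c$ for all unit vectors $u,v$. Hence $\phi\ge c\,\|X\|^{1/2}\|Y\|^{1/2}$, and $\phi$ attains a minimum subject to $\det X=\det Y=1$.

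The partial gradients of $\phi$ are $L(t)/2$ and $K(t)/2$. At the minimum they are multiples of $X^{-1}$ and $Y^{-1}$, so $x=y=0$. For this $t$, the space $\mathcal A_t=\mathcal F_t$ is the graph of a linear map on a subspace of $\mathbb R^3$. Let $T$ be any linear extension of that map to $\mathbb R^3$. By Lemma B.4(1),
$$0=\det(T-R)=\det T-1+\operatorname{tr}\big((T-\operatorname{cof}T)^TR\big)\qquad\text{for all }R\in SO(3),$$
where $\operatorname{cof}T$ is the cofactor matrix. The affine hull of $SO(3)$ is $\mathbb R^{3,3}$. So $\det T=1$ and $\operatorname{cof}T=T$, which means that $T\in SO(3)$.

A map on a proper subspace would have a singular extension. Hence $\mathcal A_t$ is the whole graph of $T$. If $W$ induces $T$, this says that $\hat L_i=W^*\hat K_iW$ for all $i$. After congruences and rescaling we may assume
$$K_i=L_i=f_i[c_i],\qquad f_i>0,\quad|c_i|\le1,\quad\sum_if_i=1,\quad\sum_if_ic_i=0,$$
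where the $c_i$ span $\mathbb R^3$. The matrix $\sum_if_ic_ic_i^T$ is positive definite with trace at most one. Therefore $\Gamma=I-\sum_if_ic_ic_i^T$ is positive definite.

*A perturbation argument.* Fix a unit vector $a\in\mathbb R^3$, and let $W$ induce the rotation $R=2aa^T-I=R^{-1}$. For small $h,z\in\mathbb R^3$ take
$$U=[h+z]^{1/2},\qquad V=[h-z]^{1/2}W,$$
and define $t$ by (B.1) with $X=[h+z]$ and $Y=[h-z]$. Then $H_i=w_i([\ell_i^+]-[R\ell_i^-])$, where, up to terms of second order in $(h,z)$,
$$w_i=f_i(1+c_i\cdot h),\qquad\ell_i^\pm=c_i+(h\pm z)-\big(c_i\cdot(h\pm z)\big)c_i.$$
Put $\delta_i=\ell_i^+-R\ell_i^-$. If $\sum_iw_i\delta_i=0$ and the $\delta_i$ span $\mathbb R^3$, then $(U,V,t)$ is a witness with $Z=I$.

The map $(h,z)\mapsto\sum_iw_i\delta_i$ vanishes at the origin. Its derivative there is
$$(h,z)\mapsto(h+\Gamma z)-R(h-\Gamma z)=2(I-aa^T)h+2aa^T\Gamma z,$$
which is surjective. Let $z$ satisfy $a^T\Gamma z=0$. By the implicit function theorem, the zero set of the map contains a smooth curve through the origin with tangent $(0,z)$. Along this curve, with parameter $\varepsilon$,
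$$a\cdot\delta_i=2\varepsilon\big(a\cdot z-(a\cdot c_i)(z\cdot c_i)\big)+O(\varepsilon^2),\qquad b\cdot\delta_i=2\,b\cdot c_i+O(\varepsilon)\quad(b\perp a).$$
Since there is no witness, the $\delta_i$ do not span $\mathbb R^3$ at any point of the curve. Divide their $a$-components by $\varepsilon$ and let $\varepsilon\to0$. The vectors $(b\cdot c_i)_i$ with $b\perp a$ form a plane in $\mathbb R^m$, so there is $b\perp a$ such that
$$(a\cdot c_i)(z\cdot c_i)=a\cdot z+b\cdot c_i\qquad\text{for all }i.\tag{B.3}$$
By homogeneity this holds for all nonzero $a,z$ with $a^T\Gamma z=0$. The vector $b$ is unique because the $c_i$ span $\mathbb R^3$. Exchanging $a$ and $z$ shows that also $b\perp z$.

*The contradiction.* Let $v_1,v_2,v_3$ be orthonormal eigenvectors of $\Gamma$, with eigenvalues $g_1,g_2,g_3>0$. In (B.3), the pairs $(v_2,v_3)$, $(v_1,v_3)$ and $(v_1,v_2)$ give $b=\theta_1v_1$, $b=\theta_2v_2$ and $b=\theta_3v_3$, respectively, for some real $\theta_j$.

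The pair $(v_1+v_2,v_3)$ then gives $b=\theta_1v_1+\theta_2v_2$. This vector must be orthogonal to $v_1+v_2$, so $\theta_1+\theta_2=0$. Likewise $\theta_1+\theta_3=\theta_2+\theta_3=0$, and hence all $\theta_j$ vanish. By (B.3), every $c_i$ lies on one of the axes $\mathbb Rv_j$. Each axis contains a nonzero $c_i$, since the $c_i$ span $\mathbb R^3$.

Finally take $a=g_1^{-1/2}v_1+g_2^{-1/2}v_2$ and $z=g_1^{-1/2}v_1-g_2^{-1/2}v_2$. Then $a^T\Gamma z=0$ and $b\in\mathbb Rv_3$. For a nonzero $c_i\in\mathbb Rv_1$, equation (B.3) gives $a\cdot z>0$. For a nonzero $c_i\in\mathbb Rv_2$, it gives $a\cdot z<0$. This is a contradiction.

A witness therefore exists, and Lemma B.1 completes the proof. ∎
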